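# Integrated square error of wavelet intensity estimators when the risk set may vanish

Claude

*Autonomous unpublished manuscript*

Patil and Wood (2004) gave an exact first-order formula for the integrated square error of a wavelet estimator in Aalen's model, assuming that the proportion at risk stays away from zero. We prove such a formula, for a modified estimator, when the limiting proportion $u$ may vanish and need not be continuous. For smoothness $s>1/2$, not exceeding the order of the wavelet, we require a second-moment bound on the at-risk process and $\int u^{-2s/(2s+1)}<\infty$. In the Poisson and right-censoring models this integral condition is necessary for any estimator to attain the usual rate at every intensity of that smoothness. Finitely many jumps leave the formula unchanged if $u^{-a}$ is integrable near them for some $a>2s$. For bounds uniform in the positions of the jumps, the exponent $2s$ cannot be lowered. Under bounds on all moments, the usual rate is attained without knowledge of $s$ or $u$ and without a logarithmic factor.

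Keywords: adaptive estimation; counting process; integrated square error; multiplicative intensity model; vanishing risk set; wavelet thresholding

## 1. Introduction

Isolated discontinuities need not affect the leading terms in the error of a thresholded wavelet estimator. Hall and Patil (1995) made this precise for densities through a formula for the mean integrated square error (MISE), and Li (2002) did so for hazard rates under censoring.

Patil and Wood (2004) treated Aalen's model, in which a counting process on $[0,1]$ has intensity $\alpha(t)Y(t)$ and the observed process $Y/n$ is close to a function $u$. For a wavelet of order $r$, primary resolution $p$ and piecewise smooth $\alpha$, they proved that

$$\int(\hat\alpha-\alpha)^2=\frac pn\int\frac\alpha u+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(\alpha^{(r)})^2+o(n^{-1}p+p^{-2r})\tag{1.1}$$

in $L^1$, where $\kappa$ depends on the wavelet. They assumed that $u$ is continuous and bounded away from zero, that all moments of $n^{1/2}(Y/n-u)$ are bounded, and that the whole path of $Y/n$ exceeds a positive constant with probability $1-O(n^{-1})$. Apart from continuity, they regarded these conditions as apparently essential to their proof. The conditions exclude a trial with uniform accrual that is followed to its end. There $u(t)$ is of order $1-t$, and $\int\alpha/u$ is typically infinite.

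We remove the lower bounds and identify the condition that replaces them. Let $s\in(1/2,r]$ be the smoothness of $\alpha$, and put $\theta=2s/(2s+1)$. Theorem 2.1 gives an exact formula for estimators with level-dependent predictable weights. It needs two moments of $Y$, the condition $\int u^{-\theta}<\infty$, and a stronger integrability condition near any singular points of $\alpha$. One choice of weights gives (1.1) whenever that formula is finite. Another gives an exact formula of order $n^{-\theta}$ even if $\int\alpha/u=\infty$. Theorem 2.2 attains this order adaptively, given all moments. Theorem 2.3 shows, for models including Poisson and right-censored data, that $\int u^{-\theta}<\infty$ is necessary. It also shows that discontinuities stop being harmless when $u$ vanishes too fast near them.

Adaptive rates in Aalen's model are due to Reynaud-Bouret (2006) and Comte *et al.* (2011), whose bounds for unweighted loss rest on a lower bound for the mean exposure. Vanishing designs are better understood in regression. Antoniadis *et al.* (2014) obtained wavelet rates, up to logarithms, for a known design density with isolated zeros. Negative moments of the design density govern the rates of Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026), for smoothness at most one, with logarithmic factors and local regularity of the design. That work anticipates the exponent $\theta$. What is added here is an exact error formula at the necessary and sufficient condition, with an unknown and merely measurable $u$, dependent observations and discontinuous targets.

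Section 2 contains the results. Section 3 collects the tools, and Section 4 gives the proofs.

## 2. Main results

Sections 2.1 and 2.2 define the estimator, and Section 2.3 lists the assumptions. The theorems are in Section 2.4, and Section 2.5 applies them to censored data.

### 2.1. Wavelet transform

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis. Assume that both are bounded and supported in $[0,\nu]$, where $\nu$ is a positive integer. Assume also that $\int_0^\nu x^k\psi(x)dx=0$ for $0\le k<r$, and that $\kappa=(r!)^{-1}\int_0^\nu x^r\psi(x)dx\ne0$.

Given $p\ge1$, put $p_i=p2^i$ for all $i\in\mathbb Z$. Define $i_0$ and $q$ by $1/2<p_{i_0}\le1$ and $n/2<p_q\le n$. The functions

$$p_{i_0}^{1/2}\phi(p_{i_0}t-j),\qquad p_i^{1/2}\psi(p_it-j)\qquad(i\ge i_0,\ j\in\mathbb Z)$$

form an orthonormal basis of $L^2(\mathbb R)$, whose norm is written $\|\cdot\|$. We denote a typical member by $\psi_\lambda$ and its level by $i$, the fathers having level $i_0$. It is supported in $S_\lambda=[j/p_i,(j+\nu)/p_i]$. We extend $\alpha$ by zero and put $b_\lambda=\int\alpha\psi_\lambda$. From now on, integrals without limits are over $[0,1]$.

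Let $\Lambda$ consist of the indices with $i\le q$ for which $S_\lambda$ meets $(0,1)$. Call $\lambda\in\Lambda$ *interior* if $S_\lambda\subset(0,1)$, and then set $I_\lambda=S_\lambda$. Otherwise $\lambda$ is a *boundary* index, and $S_\lambda$ contains an endpoint $x\in\{0,1\}$ (take $x=0$ if it contains both). We then set

$$I_\lambda=I_i^x=\{t\in[0,1]:|t-x|\le\nu/p_i\}.$$

All fathers are boundary indices. In every case $|I_\lambda|\asymp p_i^{-1}$, and the intervals of one level split into a bounded number of families with disjoint interiors.

### 2.2. Wavelet-based estimators

For each $n\ge3$, let $N$ be a counting process with intensity $\alpha Y$ relative to a filtration satisfying the usual conditions. Here $Y\ge0$ is predictable and $\int Y<\infty$ almost surely. Dependence on $n$ is usually suppressed. Put

$$dM=dN-\alpha Y\,dt,\qquad J=\mathbf 1(Y\ge n^{1/2}),\qquad d\hat A=\frac JY\,dN,\qquad dW=\frac JY\,dM,$$

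with $0/0=0$. Thus $d\hat A=J\alpha\,dt+dW$. The raw coefficients are $\hat b_\lambda=\int\psi_\lambda\,d\hat A$.

Let $\omega_i$, $i\in\mathbb Z$, be predictable weights with $0\le\omega_i\le J$. For $\lambda\in\Lambda$, let $e$ be the vector of the $r$ orthonormal Legendre polynomials on $I_\lambda$ of degree less than $r$, extended by zero. Then $|e|^2\le r^2/|I_\lambda|$. Define

$$\bar\omega_\lambda=\frac1{|I_\lambda|}\int_{I_\lambda}\omega_i,\qquad\Gamma_\lambda=\int ee^T\omega_i,\qquad\hat P_\lambda=e^T\Gamma_\lambda^{-1}\int e\,\omega_i\,d\hat A.$$

For interior $\lambda$, we *accept* the fit $\hat P_\lambda$ if $\bar\omega_\lambda>0$ and the least eigenvalue of $\Gamma_\lambda$ is at least $\bar\omega_\lambda/2$. We then set

$$\check b_\lambda=\int\psi_\lambda\omega_i\,(d\hat A-\hat P_\lambda\,dt).$$

If the fit is rejected, we set $\check b_\lambda=0$.

On a boundary interval $I_i^x$, we accept the fit if the least eigenvalue is at least $1/2$. Let $\hat Q_i^x$ be the accepted fit on $I_k^x$ with the largest $k\in[i_0,i]$, or zero if there is none. For boundary $\lambda$, set

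$$\check b_\lambda=\int\psi_\lambda\{\omega_i\,d\hat A+(1-\omega_i)\hat Q_i^x\,dt\}.$$

Finally, let

$$\hat v_\lambda=\frac1n+\int\frac{\psi_\lambda^2}Y\,(d\hat A+J\,dt),\qquad\delta_\lambda=\Big\{\hat v_\lambda^{1/2}+\int|\psi_\lambda|(1-J)\Big\}\log n.$$

The estimator is

$$\hat\alpha=\sum_{\lambda\in\Lambda}\tilde b_\lambda\psi_\lambda,\qquad\tilde b_\lambda=\check b_\lambda+(\hat b_\lambda-\check b_\lambda)\mathbf 1(|\hat b_\lambda-\check b_\lambda|>\delta_\lambda).\tag{2.1}$$

Suppose that $p>1$ and $\omega_i=J\mathbf 1(i<0)$. On the event $J\equiv1$, (2.1) is the estimator of Patil and Wood, apart from the boundary terms and the choice of threshold and finest level. Our threshold contains no unknown constant.

Several ingredients have precedents. Weighted local polynomial fits for counting processes appear in Nielsen and Tanggaard (2001). Restoring vanishing moments relative to a weight is in the spirit of lifting (Sweldens 1998). Thresholds based on estimated variances were used for Poisson processes by Reynaud-Bouret and Rivoirard (2010).

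### 2.3. The *Y* process and the intensity

Fix $s\in(1/2,r]$ and $\theta=2s/(2s+1)$. For a closed interval $I\subset[0,1]$, let $\operatorname{osc}(I)$ be the uniform distance on $I$ from $\alpha$ to the polynomials of degree less than $r$.

**(C1)** There is a measurable $u:[0,1]\to[0,\infty)$ with $\sup_{n,t}nE|n^{-1}Y(t)-u(t)|^2<\infty$.

**(C2)** $\int u^{-\theta}<\infty$.

**(C3)** There are $L\ge1$, a finite set $\mathcal D\subset(0,1)$ and orders $m_x\in[0,s-1/2]$, $x\in\mathcal D$, such that $0\le\alpha\le L$ and

$$\operatorname{osc}(I)\le L|I|^s\ \text{ if }I\cap\mathcal D=\emptyset,\qquad\operatorname{osc}(I)\le L|I|^{m_x}\ \text{ if }x\in I\cap\mathcal D.$$

**(C4)** For each $x\in\mathcal D$ there is $a_x>2s/(2m_x+1)$ such that $u^{-a_x}$ is integrable near $x$.

For the explicit form of the bias we use one more condition.

**(C5)** $s=r$, and $\alpha^{(r-1)}$ is Lipschitz on each component of $(0,1)\setminus\mathcal D$.

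A jump has order $m_x=0$, and a jump in the $m$th derivative has order $m$. The assumptions of Patil and Wood imply (C1)–(C5) with all $m_x=0$. If $u(t)\asymp|t-x|^\gamma$, then (C2) means $\gamma<1+1/(2s)$, and (C4) at $x$ means $\gamma<(2m_x+1)/(2s)$.

The condition on the weights is as follows.

**(W)** There are non-random measurable functions $w_i$ and $F_i$, with $\sum_{i\in\mathbb Z}\int F_i<\infty$, such that, for every $i$ and almost every $t$, $\omega_i(t)\to w_i(t)$ in probability and

$$E\{2^in\alpha\omega_i^2/Y+2^{-2si}(J-\omega_i)^2\}(t)\le F_i(t)\quad\text{for all }n.$$

Corollary 2.2 gives weights for which (W) needs no further assumption.

### 2.4. Main results

Call $\lambda$ *regular* if it is interior and $I_\lambda\cap\mathcal D=\emptyset$. Let $\bar w_\lambda$ be the average of $w_i$ over $I_\lambda$, and put

$$V=\sum_{i\in\mathbb Z}2^i\int w_i^2\frac\alpha u,\qquad B_n=\sum_{\lambda\text{ regular}}(1-\bar w_\lambda)^2b_\lambda^2.$$

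**Theorem 2.1.** *Assume* (C1)–(C4) *and* (W), *and suppose that*

$$p/n\to0,\qquad p^{2s+1}n^{-1}(\log n)^2\to\infty.\tag{2.2}$$

*Then $V<\infty$, $B_n=O(p^{-2s})$ and*

$$E\big|\,\|\hat\alpha-\alpha\|^2-n^{-1}pV-B_n\big|=o(n^{-1}p+p^{-2s}).\tag{2.3}$$

*If* (C5) *also holds, $B_n$ may be replaced by*

$$\kappa^2p^{-2r}\sum_{i\in\mathbb Z}2^{-2ri}\int(1-w_i)^2(\alpha^{(r)})^2.\tag{2.4}$$

*The same statements hold with the square error integrated over $[0,1]$ only.*

**Corollary 2.1.** *Assume* (C1)–(C5) *and* (2.2), *and take $\omega_i=J\mathbf 1(i<0)$. If $\int\alpha/u<\infty$, then* (1.1) *holds in $L^1$ for the estimator* (2.1).

To dispense with $\int\alpha/u<\infty$, fix $\mu>0$ and $\epsilon\in(0,1]$, write $\mu_i=\mu2^i$, and take

$$p=\mu n^{1/(2s+1)},\qquad\omega_i=\frac{Jc_nY}{c_nY+p_i^{2s+1}}.\tag{2.5}$$

Here $c_n$ is a predictable process with values in $[\epsilon,1/\epsilon]$. We call it *admissible* if $c_n(t)$ converges in probability to a non-random $c(t)$ for almost every $t$. The simplest choice is $c_n\equiv1$.

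For a plug-in choice, let $\varphi$ be an infinitely differentiable probability density with support in $(0,1)$. Put $h=1/\log n$ and $\hat a(t)=h^{-1}\int\varphi\{(t-y)/h\}\,d\hat A(y)$. Let $c_n(t)$ be the point of $[\epsilon,1/\epsilon]$ nearest to

$$\kappa^2\hat a^{(r)}(t)^2/\max\{\hat a(t),\epsilon\}.\tag{2.6}$$

**Corollary 2.2.** *Assume* (C1)–(C4), *and use* (2.5) *with an admissible $c_n$.*

(i) *Formula* (2.3) *holds with $w_i=cu/(cu+\mu_i^{2s+1})$. In particular, the MISE is $O(n^{-\theta})$.*

(ii) *Assume also* (C5), *and put $v_i=\mu_i\alpha/u$ and $\beta_i=\mu_i^{-2r}\kappa^2(\alpha^{(r)})^2$. Then, in $L^1$,*

$$n^\theta\|\hat\alpha-\alpha\|^2\to K(c)=\sum_{i\in\mathbb Z}\int\{w_i^2v_i+(1-w_i)^2\beta_i\}<\infty.$$

*The plug-in choice* (2.6) *is admissible, and its limit $c^\epsilon$ satisfies*

$$\lim_{\epsilon\to0}K(c^\epsilon)=K^*=\sum_{i\in\mathbb Z}\int\frac{v_i\beta_i}{v_i+\beta_i}.$$

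**Remark 2.1** *Comparison with the classical constant.* The weights (2.5) have the form of a Wiener filter, and $K^*$ is the minimum of the formula over all $w_i$. At the same $p$, formula (1.1) gives the constant $\sum_{i<0}\int v_i+\sum_{i\ge0}\int\beta_i$. This strictly exceeds $K^*$ unless $\alpha=0$ almost everywhere. So for small $\epsilon$ the constant is improved even under the assumptions of Patil and Wood, and even at their optimal $p$. This is a comparison at a fixed $\alpha$, not a minimax statement. For local tuning of kernel hazard estimators, see Müller and Wang (1990).

We next choose the smoothness from the data, by the method of Goldenshluger and Lepski (2011). Take $p=1$, and let $\Theta$ consist of the points $1/2+l/\log n$, $l=0,1,\dots$, that do not exceed $2r/(2r+1)$. For $\vartheta\in\Theta$, let $\hat\alpha_\vartheta$ be (2.1) with $\omega_i=JY/(Y+p_i^{1/(1-\vartheta)})$. Put

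$$\rho_\vartheta^2=C_*\Big(n^{-\vartheta}+\int Y^{-\vartheta}d\hat A\Big),\qquad G(\vartheta)=\max_{\vartheta'\in\Theta,\ \vartheta'\le\vartheta}\big(\|\hat\alpha_\vartheta-\hat\alpha_{\vartheta'}\|-\rho_{\vartheta'}\big)_+.$$

The constant $C_*$ depends only on the wavelets and is specified in Section 4. Let $\hat\vartheta$ minimize $G(\vartheta)+\rho_\vartheta$.

**Theorem 2.2.** *Suppose that* (C1)–(C4) *hold for some $s\in(1/2,r]$, and that*

$$\sup_{n,t}n^kE|n^{-1}Y(t)-u(t)|^{2k}<\infty\tag{2.7}$$

*for every positive integer $k$. Then $E\|\hat\alpha_{\hat\vartheta}-\alpha\|^2=O(n^{-\theta})$. The bound is uniform over models that share $s$, $L$, the exponents $m_x,a_x$, a bound on $\#\mathcal D$, bounds in* (C2) *and* (2.7), *and a bound on $\int_{x-\ell}^{x+\ell}u^{-a_x}$ for a common $\ell>0$ with $[x-\ell,x+\ell]\subset(0,1)$.*

For the converse, let $P_{n,\alpha}$ be the law of the data, defined for intensities bounded away from zero and infinity. Assume that the Kullback–Leibler divergence satisfies

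$$\mathrm{KL}(P_{n,\alpha},P_{n,\alpha'})\le n\int\bar u\,(\alpha-\alpha')^2/\alpha'\tag{2.8}$$

for an integrable $\bar u\ge0$. This holds for the Poisson model $Y=n\bar u$ and for right censoring; see Section 2.5. Write $C^s$ for the Hölder space on $[0,1]$, meaning $s$ continuous derivatives when $s$ is an integer.

**Theorem 2.3.** *Assume* (2.8), *and let $\tilde\alpha_n$ be any sequence of estimators.*

(i) *If $\int\bar u^{-\theta}=\infty$, there is a fixed, strictly positive $\alpha\in C^s$ for which*

$$\limsup_{n\to\infty}n^\theta E_\alpha\int(\tilde\alpha_n-\alpha)^2=\infty.$$

(ii) *Suppose that $\bar u(t)\le C|t-x|^\gamma$ near some $x\in(0,1)$, where $\gamma\ge0$. Let $m\in[0,s-1/2]$ be an integer. Then there are intensities $\alpha_n$ satisfying* (C3), *with a fixed $L$ and at most $m+2$ singular points, all of order $m$ and tending to $x$, such that*

$$\liminf_{n\to\infty}n^{(2m+1)/(2m+1+\gamma)}E_{\alpha_n}\int(\tilde\alpha_n-\alpha_n)^2>0.$$

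**Remark 2.2** *Sharpness.* By part (i), (C2) cannot be weakened in Corollary 2.2 or Theorem 2.2, whatever estimator is used. Now let $u(t)\asymp\bar u(t)\asymp|t-x|^\gamma$. Under (2.7), the rate $n^{-\theta}$ is attained uniformly over singularities of order $m$ near $x$ if $\gamma<(2m+1)/(2s)$. By part (ii), it is unattainable if $\gamma>(2m+1)/(2s)$. We do not settle the case of equality. Nor do we treat $s\le1/2$, or determine the rate when (C2) fails.

### 2.5. An example

Consider $n$ independent lifetimes with hazard $\alpha$, censored by independent, identically distributed times. Let $\bar u(t)$ be the probability that a censoring time is at least $t$. The number at risk $Y(t)$ is binomial with success probability $u(t)=\bar u(t)\exp(-\int_0^t\alpha)$. Hence (2.7) holds and $u\asymp\bar u$. The likelihood formula (Andersen *et al.* 1993) gives

$$\mathrm{KL}(P_{n,\alpha},P_{n,\alpha'})=n\int u\{\alpha\log(\alpha/\alpha')-\alpha+\alpha'\},$$

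and $\log y\le y-1$ yields (2.8). The same calculation, with $u=\bar u$, applies to the Poisson model.

Take $\bar u(t)=(1-t)^\gamma$ with $\gamma>0$, and let $\alpha$ be piecewise $r$ times continuously differentiable, with bounded derivatives. The theorems of Patil and Wood do not apply. Corollary 2.1 gives their formula for $\gamma<1$. Corollary 2.2 gives an exact formula for $\gamma<1+1/(2r)$, which includes uniform censoring for every $r$. Jumps inside $(0,1)$ are allowed in both cases. For $\gamma\ge1+1/(2r)$, no estimator has MISE $O(n^{-2r/(2r+1)})$ at every positive $\alpha\in C^r$.

## 3. Auxiliary results

The letter $C$ denotes a constant that does not depend on $n$ or $\lambda$. The constants $C_0,C_1,C_2\ge1$ depend only on the wavelets.

### 3.1. Two inequalities

Let $g$ be a predictable vector process with $|g|\le\Delta$, a constant. Write $Z=\int g\,dM$, $\langle Z\rangle=\int|g|^2\alpha Y$ and $[Z]=\int|g|^2dN$.

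The first inequality is of Rosenthal type; see Wood (1999) for the scalar case. For each positive integer $k$,

$$E|Z|^{2k}\le C(k)\,E\{\langle Z\rangle^k+\Delta^{2k-2}\langle Z\rangle\},\tag{3.1}$$

with $C(k)$ independent of the dimension. Indeed, Taylor's theorem gives

$$|z+g|^{2k}-|z|^{2k}-2k|z|^{2k-2}z^Tg\le C(k)(|z|^{2k-2}+\Delta^{2k-2})|g|^2.$$

Stop the martingale so that it and the compensator of $N$ are bounded, and let $Z^*$ be its maximal norm. Compensation and Doob's inequality give $E(Z^*)^{2k}\le C(k)E[\{(Z^*)^{2k-2}+\Delta^{2k-2}\}\langle Z\rangle]$. Young's inequality and Fatou's lemma then give (3.1).

The second inequality uses the method of mixtures of de la Peña *et al.* (2004). For scalar $g$, $S=[Z]+\langle Z\rangle$ and $y>0$,

$$P\{Z^2>y(S+n^{-1})\}\le(1+nES)^{1/4}e^{-y/4}.\tag{3.2}$$

To see this, recall that $\exp\{\int f\,dN-\int(e^f-1)\alpha Y\}$ has mean at most one for bounded predictable $f$. Take $f=ag-a^2g^2/2$ and use $e^{z-z^2/2}\le1+z+z^2/2$. This gives $E\exp(aZ-a^2S/2)\le1$ for all real $a$. Averaging over a centred normal $a$ with variance $n$ gives

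$$E\Big[(1+nS)^{-1/2}\exp\frac{Z^2}{2(S+n^{-1})}\Big]\le1.$$

The Cauchy–Schwarz, Jensen and Markov inequalities now yield (3.2).

### 3.2. Some lemmas

Conditions (C1)–(C4) are in force in this subsection. Put $H=\int(1-J)$.

**Lemma 3.1.** *If* (2.7) *holds for a given $k$, as it does for $k=1$, then wherever $u>0$,*

$$P(J=0)\le C(nu^2)^{-1},\qquad E(nJ/Y)^{2k}\le Cu^{-2k}.$$

*Moreover, $EH^2\le Cn^{-\theta}(\int u^{-\theta})^2$ and $EH^2=o(n^{-\theta})$.*

*Proof.* Markov's inequality gives $P(Y<nu/2)\le C(nu^2)^{-k}$. If $u\ge2n^{-1/2}$, then $J=0$ implies $Y<nu/2$. Otherwise the first bound is trivial. The second follows from $nJ/Y\le2/u+n^{1/2}\mathbf 1(Y<nu/2)$. By Minkowski's inequality,

$$n^{\theta/2}(EH^2)^{1/2}\le C\int n^{\theta/2}\min\{1,(n^{1/2}u)^{-1}\}.$$

The integrand is at most $u^{-\theta}$ and tends to zero almost everywhere. □

The next lemma takes the place of the Poisson comparison used by Patil and Wood.

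**Lemma 3.2.** *For indices $\lambda$ of one level, let $z_\lambda=\int g_\lambda\,dM$, where the predictable vector $g_\lambda$ vanishes off $I_\lambda$. Suppose that $|g_\lambda|^2\le v$ and $\langle z_\lambda\rangle\le v$ for a constant $v$. Then, for non-random $t_\lambda$,*

$$E\Big\{\sum(|z_\lambda|^2-\langle z_\lambda\rangle)\Big\}^2\le Cv\sum E\langle z_\lambda\rangle,\qquad E\Big|\sum t_\lambda z_\lambda\Big|^2\le Cv\sum t_\lambda^2.$$

*Proof.* Split the intervals into boundedly many families with disjoint interiors. Within a family ordered in time, both $z_\lambda$ and $|z_\lambda|^2-\langle z_\lambda\rangle$ are martingale differences. Use their orthogonality and (3.1) with $k=2$. □

Choose $\ell>0$ so that, for each $x\in\mathcal D$, the interval $[x-\ell,x+\ell]$ lies in $(0,1)$ and $u^{-a_x}$ is integrable on it. Call $\lambda$ *singular* if $I_\lambda$ meets $\mathcal D$ and $|I_\lambda|\le\ell$. Singular indices are interior. Put $O_\lambda=|I_\lambda|^{1/2}\operatorname{osc}(I_\lambda)$. By (C3),

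$$O_\lambda\le Cp_i^{-s-1/2}\quad\text{unless }\lambda\text{ is singular}.\tag{3.3}$$

Let $\xi_\lambda=|\hat b_\lambda-b_\lambda|\mathbf 1(|\hat b_\lambda-b_\lambda|>\delta_\lambda/2)$. Considering the two cases in (2.1) gives

$$|\tilde b_\lambda-b_\lambda|\le\min(|\check b_\lambda-b_\lambda|,\,3\delta_\lambda/2)+\xi_\lambda,\tag{3.4}$$

$$|\tilde b_\lambda-\check b_\lambda|\le2|\check b_\lambda-b_\lambda|\mathbf 1(|\check b_\lambda-b_\lambda|>\delta_\lambda/2)+2\xi_\lambda.\tag{3.5}$$

The following remainder does not depend on the weights:

$$\Upsilon=n^{-1}+H^2+\sum_{\lambda\in\Lambda}\xi_\lambda^2+\sum_{\lambda\text{ singular}}\min(O_\lambda^2,\delta_\lambda^2).$$

**Lemma 3.3.** $E\Upsilon=o(n^{-\theta})$.

*Proof.* Lemma 3.1 deals with $H^2$. Write $\hat b_\lambda-b_\lambda=z-\int\psi_\lambda\alpha(1-J)$, where $z=\int\psi_\lambda\,dW$. Once $\log n\ge2L$, the event $\xi_\lambda\ne0$ implies $z^2>\hat v_\lambda(\log n)^2/4$. Also $[z]+\langle z\rangle+n^{-1}\le L\hat v_\lambda$ and $\langle z\rangle\le Ln^{-1/2}$. Hence (3.2) gives

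$$P(\xi_\lambda\ne0)\le Cn^{1/8}\exp\{-(\log n)^2/(16L)\}.$$

Since $|\psi_\lambda|J/Y\le C$, (3.1) gives $E(\hat b_\lambda-b_\lambda)^4\le C$. There are $O(n)$ indices, so $E\sum\xi_\lambda^2=O(n^{-1})$ by the Cauchy–Schwarz inequality.

Now let $\lambda$ be singular, with $x\in I_\lambda\cap\mathcal D$. Write $m=m_x$ and $a=a_x$, and note that $a>1$. Hölder's inequality gives $\int_{I_\lambda}u^{-1}\le Cp_i^{1/a-1}$. By Lemma 3.1 and Minkowski's inequality,

$$E\hat v_\lambda\le Cn^{-1}p_i^{1/a},\qquad E\Big\{\int|\psi_\lambda|(1-J)\Big\}^2\le C\frac{p_i}n\Big(\int_{I_\lambda}u^{-1}\Big)^2\le Cn^{-1}p_i^{1/a}.$$

The expected contribution of $x$ to $\Upsilon$ is therefore at most

$$C\sum_i\min\{p_i^{-2m-1},\,n^{-1}(\log n)^2p_i^{1/a}\}\le C\{n^{-1}(\log n)^2\}^{a(2m+1)/\{a(2m+1)+1\}}.$$

The exponent exceeds $\theta$ by (C4). □

For $\lambda\in\Lambda$, define

$$\zeta_\lambda=\int\psi_\lambda\omega_i\,dW,\qquad Z_\lambda'=\int e\,\omega_i\,dW,\qquad Z_\lambda=(\zeta_\lambda,Z_\lambda'),\qquad d_\lambda=1-\bar\omega_\lambda.$$

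**Lemma 3.4.** *The following bounds hold pathwise, for arbitrary weights.*

(i) *For interior $\lambda$, $|\check b_\lambda-b_\lambda|\le C_0(|Z_\lambda|+d_\lambda O_\lambda)$.*

(ii) *Let $\Lambda'\subset\Lambda$ contain all boundary indices, and let $U_i$ be the union of the $I_\lambda$ with $\lambda\in\Lambda'$ of level $i$. Then*

$$\sum_{\lambda\in\Lambda'}(\tilde b_\lambda-b_\lambda)^2+\sum_{\lambda\notin\Lambda}b_\lambda^2\le C_1\sum_{\lambda\in\Lambda'}|Z_\lambda|^2+C\sum_{i=i_0}^qp_i^{-2s}\int_{U_i}(J-\omega_i)^2+C\Upsilon.\tag{3.6}$$

*Proof.* The least eigenvalue of $\Gamma_\lambda$ is at least $1-r^2d_\lambda$. So, for interior and boundary indices alike,

$$\text{rejection of the fit implies }d_\lambda>1/(2r^2).\tag{3.7}$$

Let $f$ be $\alpha$ minus a best approximating polynomial on $I_\lambda$, so that $|f|\le\operatorname{osc}(I_\lambda)$ there.

(i) The vanishing moments give $b_\lambda=\int\psi_\lambda f$, which is at most a constant times $O_\lambda$ in modulus. With (3.7), this settles the case of rejection.

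If the fit is accepted, put $h_\lambda=\Gamma_\lambda^{-1}\int e\psi_\lambda\omega_i$. Then $\check b_\lambda=\int(\psi_\lambda-h_\lambda^Te)\omega_i\,d\hat A$, and the integrand is orthogonal to the polynomials of degree less than $r$. Hence

$$\check b_\lambda-b_\lambda=\zeta_\lambda-h_\lambda^TZ_\lambda'-\int\psi_\lambda(1-\omega_i)f-h_\lambda^T\int e\,\omega_if.\tag{3.8}$$

Since $|\int e\psi_\lambda\omega_i|\le C\bar\omega_\lambda$, acceptance gives $|h_\lambda|\le C$. If $d_\lambda\le1/2$, then $\Gamma_\lambda^{-1}$ has norm at most 4, and $\int e\psi_\lambda\omega_i=-\int e\psi_\lambda(1-\omega_i)$ has norm at most $Cd_\lambda$. Thus $|h_\lambda|\le Cd_\lambda$ in every case. These constants depend only on the wavelets, and (i) follows from (3.8).

(ii) Fix an endpoint $x$, and write $d_k,O_k,Z_k'$ for the quantities attached to $I_k^x$. If the fit $\hat P$ on $I_k^x$ is accepted, then on that interval

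$$|\hat P-\alpha|=\Big|-f+e^T\Gamma^{-1}\Big(\int e\,\omega_kf+Z_k'\Big)\Big|\le Cp_k^{1/2}(O_k+|Z_k'|).$$

For a boundary index at $x$,

$$\check b_\lambda-b_\lambda=\zeta_\lambda+\int\psi_\lambda(1-\omega_i)(\hat Q_i^x-\alpha).$$

If $\hat Q_i^x$ comes from level $k$, the last integral is at most $Cd_i2^{(k-i)/2}(O_k+|Z_k'|)$ in modulus, with $C$ depending only on the wavelets. If $i>k$, level $k+1$ was rejected, so $d_i\le1\le2r^2d_{k+1}$. The indices for which no fit has yet been accepted contribute squared integrals totalling at most $CL^2$. Such indices exist only if $d_{i_0}>1/(2r^2)$.

Sum the geometric series over $i\ge k$, use (3.3), and combine the result with (i) and (3.4). For singular indices, use the minimum in (3.4). This gives

$$\sum_{\lambda\in\Lambda'}(\tilde b_\lambda-b_\lambda)^2\le C_1\sum_{\lambda\in\Lambda'}|Z_\lambda|^2+C\sum_{\lambda\in\Lambda'}p_i^{-2s-1}d_\lambda^2+C\Upsilon.$$

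Next,

$$d_\lambda^2\le Cp_i\int_{I_\lambda}(J-\omega_i)^2+Cp_i^2\Big\{\int_{I_\lambda}(1-J)\Big\}^2.$$

The first term yields the middle term of (3.6). The second contributes at most $C\sum_{i\ge i_0}p_i^{1-2s}H^2\le CH^2$, since $s>1/2$.

Finally, at a level $i>q$, boundedly many supports meet $\mathcal D\cup\{0,1\}$, and these have $b_\lambda^2\le Cp_i^{-1}$. The other squared coefficients total at most $Cp_i^{-2s}$. Hence $\sum_{\lambda\notin\Lambda}b_\lambda^2\le Cn^{-1}$. □

We shall also use an elementary bound. If $y_i$ is a positive geometric sequence with ratio at least 2, and $0<\vartheta<1$, then splitting the sum at $y_i=y$ gives

$$\sum_iy_i^{1-\vartheta}\min(y^{-1},y_i^{-1})\le C(\vartheta)\,y^{-\vartheta},\qquad y>0.\tag{3.9}$$

One may take $C(\vartheta)=4$ if $\vartheta\ge1/2$ and $y_i^{1-\vartheta}$ has ratio 2.

## 4. Proofs of theorems

**Proof of Theorem 2.1.** As in Hall and Patil (1995) and Patil and Wood (2004), we start from Parseval's identity,

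$$\|\hat\alpha-\alpha\|^2=\sum_{\lambda\in\Lambda}(\tilde b_\lambda-b_\lambda)^2+\sum_{\lambda\notin\Lambda}b_\lambda^2.$$

Write $R_n=n^{-1}p+p^{-2s}$. Then $R_n\ge n^{-\theta}$, and (2.2) implies $p\to\infty$.

*Step 1. Reduction to one level.* Fix $k$, and let $\Lambda'$ consist of the indices that are not regular or have $|i|>k$. By (W), $E|Z_\lambda|^2\le Cn^{-1}p\int_{I_\lambda}F_i$. So the right-hand side of (3.6) has mean at most

$$CR_n\sum_i\int_{U_i}F_i+o(R_n).$$

For $|i|\le k$ we have $|U_i|\to0$. The mean is therefore at most $CR_n\sum_{|i|>k}\int F_i+o(R_n)$, with $C$ independent of $k$.

Letting $k\to\infty$ shows in particular that the boundary and omitted terms have mean $o(R_n)$. Only these terms contribute outside $[0,1]$, so the two versions of the loss are interchangeable.

For almost every $t$, $Y/n\to u>0$ and $J\to1$ in probability. Fatou's lemma gives

$$2^iw_i^2\alpha/u+2^{-2si}(1-w_i)^2\le F_i.$$

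Thus level $i$ contributes at most $\int F_i$ to $V$. By (3.3) and Jensen's inequality, it contributes at most $Cp^{-2s}\int F_i$ to $B_n$. The same bound holds for (2.4) under (C5).

It remains to treat a fixed level $i$, on which constants may now depend. Sums below run over the regular indices of that level, whose number is asymptotic to $p_i$. With $\bar b_\lambda=(1-\bar w_\lambda)b_\lambda$, we must show that

$$E\Big|\sum(\tilde b_\lambda-b_\lambda)^2-\frac{p_i}n\int w_i^2\frac\alpha u-\sum\bar b_\lambda^2\Big|=o(R_n).\tag{4.1}$$

*Step 2. Linearization.* We show that

$$E\sum(\tilde b_\lambda-b_\lambda-\zeta_\lambda+\bar b_\lambda)^2=o(R_n).\tag{4.2}$$

In this step, let $\lambda$ be uniformly distributed over these indices, independently of the data. Put $\sigma^2=R_n/p$. Then $\sigma^2\ge n^{-1}$ and $O_\lambda\le C\sigma$.

For $\tau>0$, define $Z_\lambda^\tau$ and $\zeta_\lambda^\tau$ by inserting $\mathbf 1(Y\ge\tau n)$ into the stochastic integrals. The function $E\{n\alpha\omega_i^2Y^{-1}\mathbf 1(Y<\tau n)\}$ is at most $2^{-i}F_i$. By Lemma 3.1 and the Cauchy–Schwarz inequality, it tends to zero where $u>\tau$. Therefore

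$$\limsup_n\sigma^{-2}E|Z_\lambda-Z_\lambda^\tau|^2\le C\int_{\{u\le\tau\}}F_i,\tag{4.3}$$

and the right-hand side tends to zero with $\tau$. By (3.1) and $p\le n$, $E|Z_\lambda^\tau|^4\le C(\tau)n^{-2}$. Hence $|Z_\lambda|^2/\sigma^2$ is uniformly integrable. By Lemma 3.4(i), so is $(\check b_\lambda-b_\lambda)^2/\sigma^2$.

Now $\delta_\lambda/\sigma\ge n^{-1/2}\sigma^{-1}\log n\to\infty$, by (2.2). So (3.5) and Lemma 3.3 give $E(\tilde b_\lambda-\check b_\lambda)^2=o(\sigma^2)$.

It remains to bound $X_\lambda=\check b_\lambda-b_\lambda-\zeta_\lambda+\bar b_\lambda$. Let $\pi_\lambda$ be the average of $|\omega_i-\bar w_\lambda|$ over $I_\lambda$. Then $E\pi_\lambda\to0$, because $\int E|\omega_i-w_i|\to0$ and translation is continuous in $L^1$. Fix $\eta\in(0,1)$.

Suppose first that $\bar w_\lambda\ge\eta$. The eigenvalues of $\Gamma_\lambda$ are within $r^2\pi_\lambda$ of $\bar w_\lambda$, and $|\bar\omega_\lambda-\bar w_\lambda|\le\pi_\lambda$. So the fit is accepted when $\pi_\lambda$ is small enough, depending on $\eta$. In that case $\int e\psi_\lambda=0$ gives $|h_\lambda|\le C\pi_\lambda/\eta$, and (3.8) gives

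$$|X_\lambda|\le C\eta^{-1}\pi_\lambda(|Z_\lambda|+\sigma).$$

By uniform integrability, $E\{X_\lambda^2\mathbf 1(\bar w_\lambda\ge\eta)\}=o(\sigma^2)$.

Suppose next that $\bar w_\lambda<\eta$. Whether or not the fit is accepted,

$$|X_\lambda|\le C\{|Z_\lambda|+(\eta+\pi_\lambda)\sigma\}.$$

The event $\bar w_\lambda<\eta$ does not involve the data, so

$$E\{|Z_\lambda^\tau|^2\mathbf 1(\bar w_\lambda<\eta)\}\le C(\tau n)^{-1}(\eta+E\pi_\lambda).$$

Use (4.3), and let $n\to\infty$, then $\eta\to0$, then $\tau\to0$. This gives $EX_\lambda^2=o(\sigma^2)$ and proves (4.2).

*Step 3. The quadratic sum.* Lemma 3.2, with $v=C(\tau)/n$, gives

$$E\Big[\sum\{(\zeta_\lambda^\tau)^2-\langle\zeta_\lambda^\tau\rangle\}\Big]^2+E\Big(\sum\bar b_\lambda\zeta_\lambda^\tau\Big)^2\le C(\tau)\Big(\frac p{n^2}+\frac{p^{-2s}}n\Big)=o(R_n^2).$$

Also $\langle\zeta_\lambda\rangle-\langle\zeta_\lambda^\tau\rangle$ is non-negative, with mean $E(\zeta_\lambda-\zeta_\lambda^\tau)^2$. Combining these facts with (4.2), (4.3) and the Cauchy–Schwarz inequality, and letting $\tau\to0$, we obtain

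$$E\Big|\sum(\tilde b_\lambda-b_\lambda)^2-\sum\langle\zeta_\lambda\rangle-\sum\bar b_\lambda^2\Big|=o(R_n).$$

Now

$$\sum\langle\zeta_\lambda\rangle=\frac{p_i}n\int\Psi_n\,\frac{n\alpha\omega_i^2}Y,\qquad\Psi_n=p_i^{-1}\sum\psi_\lambda^2.$$

By Lemma 3.1, $n\alpha\omega_i^2/Y$ is uniformly integrable at almost every $t$. Then (W) and dominated convergence give $\int E|n\alpha\omega_i^2/Y-\alpha w_i^2/u|\to0$.

The functions $\Psi_n$ are uniformly bounded. Outside a set of measure $O(p^{-1})$, $\Psi_n(t)=\Psi(p_it)$, where $\Psi(y)=\sum_j\psi(y-j)^2$ has period 1 and mean 1. Hence $\int\Psi_nf\to\int f$ for step functions $f$, and therefore for all integrable $f$. This proves (4.1), and with it (2.3).

*Step 4. The bias under* (C5). Taylor's formula with integral remainder gives, for regular $\lambda$,

$$b_\lambda=p_i^{-r-1/2}\int_0^\nu\chi(y)\,\alpha^{(r)}\Big(\frac{j+y}{p_i}\Big)dy,\qquad\chi(y)=\int_y^\nu\frac{(z-y)^{r-1}}{(r-1)!}\psi(z)\,dz.$$

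Here $\chi$ is bounded and $\int_0^\nu\chi=\kappa$. Let $t\in(0,1)\setminus\mathcal D$ be a Lebesgue point of both $w_i$ and $\alpha^{(r)}$, and take $j=\lfloor p_it\rfloor$. Then

$$p_i^{2r+1}\bar b_\lambda^2\to\kappa^2\{1-w_i(t)\}^2\alpha^{(r)}(t)^2.$$

Bounded convergence gives $p_i^{2r}\sum\bar b_\lambda^2\to\kappa^2\int(1-w_i)^2(\alpha^{(r)})^2$. With the tail bounds of Step 1, this yields (2.4). □

**Proof of Corollary 2.1.** By Lemma 3.1, (W) holds with $w_i=\mathbf 1(i<0)$. We take $F_i=C2^i\alpha/u$ for $i<0$ and $F_i=2^{-2ri}$ for $i\ge0$. Summing the geometric series in $V$ and (2.4) gives (1.1). □

**Proof of Corollary 2.2.** Put $X=Y/n$ and $y_i=\mu_i^{2s+1}$. Then

$$\frac{\mu_i\omega_i^2}X+\mu_i^{-2s}(J-\omega_i)^2=J\mu_i\frac{c_n^2X+y_i}{(c_nX+y_i)^2}\le C\mu_i\min(J/X,\,1/y_i).$$

By Lemma 3.1 we may take $F_i=C\mu_i\min(1/u,1/y_i)$, and (3.9) gives $\sum F_i\le Cu^{-\theta}$. The weights converge to the stated $w_i$, so (W) holds. Theorem 2.1 now gives (i) and the convergence to $K(c)$.

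For $l=0$ and $l=r$, compare $\hat a^{(l)}(t)$ with the same expression having $\alpha(y)dy$ in place of $d\hat A(y)$. The difference has mean square at most $Ch^{-2l-2}(EH^2+n^{-1/2})$, which tends to zero. The non-random expression tends to $\alpha^{(l)}(t)$ at Lebesgue points in $(0,1)\setminus\mathcal D$. The processes $\hat a^{(l)}$ are continuous and adapted, hence predictable. So (2.6) is admissible, and $c^\epsilon$ is the point of $[\epsilon,1/\epsilon]$ nearest to $\kappa^2(\alpha^{(r)})^2/\max(\alpha,\epsilon)$.

By (3.9),

$$\sum_i\{w_i^2v_i+(1-w_i)^2\beta_i\}\le4u^{-\theta}\{\alpha c^{1-\theta}+\kappa^2(\alpha^{(r)})^2c^{-\theta}\}.\tag{4.4}$$

We have $\min\{1,\kappa^2(\alpha^{(r)})^2/L\}\le c^\epsilon\le\max(1,C/\alpha)$. So for $c=c^\epsilon$, (4.4) is at most $Cu^{-\theta}$, uniformly in $\epsilon$.

Where $\alpha>0$ and $\alpha^{(r)}\ne0$, we have $w_i=\beta_i/(v_i+\beta_i)$ for all $i$ once $\epsilon$ is small. Where $\alpha^{(r)}=0$, we have $c^\epsilon=\epsilon$, and (4.4) tends to zero. These cases cover almost every point, since $\alpha^{(r)}=0$ almost everywhere on $\{\alpha=0\}$. Dominated convergence gives $K(c^\epsilon)\to K^*$. □

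**Proof of Theorem 2.2.** Put $\Xi=\int(nJ/Y)^\theta$. By Lemma 3.1, Minkowski's inequality and (C2), every moment of $\Xi$ is bounded in $n$. Consider $\vartheta\in\Theta$ with $\vartheta\le\theta$, and write

$$D=\theta-\vartheta,\qquad\eta=(1-\theta)/2,\qquad y_i=p_i^{1/(1-\vartheta)}\ge1.$$

Note that $\int(nJ/Y)^\vartheta\le1+\Xi$. All constants below are independent of $\vartheta$.

*Step 1. A pathwise bound.* Since $p_i^{-2s}\le y_i^{-\theta}$, (3.9) gives

$$\sum_ip_i^{-2s}\int(J-\omega_i)^2\le\int J\sum_i\frac{y_i^{1-\theta}}{Y+y_i}\le Cn^{-\theta}\Xi.\tag{4.5}$$

Write $Z_\lambda=\int g_\lambda\,dM$. The sum of $|g_\lambda|^2$ over level $i$ is at most $C_2p_iJ/(Y+y_i)^2$. By (3.9),

$$\sum_\lambda|g_\lambda|^2\le4C_2JY^{-1-\vartheta}\le Cn^{-\vartheta-\eta},\qquad\sum_\lambda\langle Z_\lambda\rangle\le4C_2\int\alpha JY^{-\vartheta}.\tag{4.6}$$

We take any fixed $C_*\ge4C_1C_2$. Call level $i$ *fine* if $y_i>n^{1-\eta}$, and *coarse* otherwise. Define

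$$X_1=\sum_{\rm fine}(|Z_\lambda|^2-\langle Z_\lambda\rangle),\qquad X_2=\int Y^{-\vartheta}dW,\qquad X_3=\sum_{\rm coarse}|Z_\lambda|^2.$$

We have $\int\alpha JY^{-\vartheta}=\int Y^{-\vartheta}d\hat A-X_2$. So (3.6) with $\Lambda'=\Lambda$ gives

$$\|\hat\alpha_\vartheta-\alpha\|^2-\rho_\vartheta^2\le C_*T_\vartheta+C(n^{-\theta}\Xi+\Upsilon),\tag{4.7}$$

where $T_\vartheta=(|X_1|+|X_2|+X_3-n^{-\vartheta})_+$. The last term of (4.7) is the same for every $\vartheta$.

*Step 2. Fluctuations.* At fine levels, $|g_\lambda|^2$ and $\langle Z_\lambda\rangle$ are at most $C/y_i\le Cn^{-\theta-\eta}$. There are $O(\log n)$ levels, so Lemma 3.2 and (4.6) give

$$EX_1^2\le Cn^{-\theta-\eta-\vartheta}\log n.$$

The martingale $n^\vartheta X_2$ has integrand at most $n^{-\eta}$ with respect to $dM$. Its predictable variation is at most $Ln^{-\eta}(1+\Xi)$. By (3.1), for each fixed $k$,

$$E(n^\vartheta X_2)^{2k}\le Cn^{-k\eta}.$$

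At coarse levels, $p_i=y_i^{1-\theta+D}\le n^{(1-\eta)D}y_i^{1-\theta}$. As in (4.5), this gives $n^\vartheta\sum_{\rm coarse}\langle Z_\lambda\rangle\le Cn^{-\eta D}\Xi$. Apply (3.1) to the vector of all coarse $Z_\lambda$, with the bound on its integrand from (4.6). We obtain

$$E(n^\vartheta X_3)^k\le Cn^{-k\eta D}.$$

Fix an integer $k\ge2/\eta$. Since

$$T_\vartheta\le Cn^{-\vartheta}\{(n^\vartheta X_1)^2+(n^\vartheta X_2)^{2k}+(n^\vartheta X_3)^k\},$$

we find that $ET_\vartheta\le Cn^{-\theta}(n^{-\eta}\log n+n^{-D})$. The grid has mesh $1/\log n$, so $\sum_{\vartheta\le\theta}ET_\vartheta\le Cn^{-\theta}$. By (4.7),

$$\mathcal E=\max_{\vartheta\le\theta}(\|\hat\alpha_\vartheta-\alpha\|-\rho_\vartheta)_+\quad\text{satisfies}\quad E\mathcal E^2\le Cn^{-\theta}.$$

*Step 3. Selection.* Let $\vartheta_0$ be the largest grid point not exceeding $\theta$. Then $E\rho_{\vartheta_0}^2\le Cn^{-\theta}$. The triangle inequality gives $G(\vartheta_0)\le\rho_{\vartheta_0}+2\mathcal E$. By the definitions of $G$ and $\hat\vartheta$,

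$$\|\hat\alpha_{\hat\vartheta}-\hat\alpha_{\vartheta_0}\|\le G(\hat\vartheta)+\rho_{\hat\vartheta}+G(\vartheta_0)+\rho_{\vartheta_0}\le2\{G(\vartheta_0)+\rho_{\vartheta_0}\}.$$

Hence $\|\hat\alpha_{\hat\vartheta}-\alpha\|\le5(\rho_{\vartheta_0}+\mathcal E)$, which proves the bound.

From Lemma 3.3 we used only $E\Upsilon\le Cn^{-\theta}$. The proofs of Lemmas 3.1 and 3.3 show that this constant, like all the others above, depends only on the wavelets and the quantities listed in the theorem. □

**Proof of Theorem 2.3.** We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12). Let finitely many $f_l$ have disjoint supports, and consider the intensities $\alpha_0+\sum t_lf_l$ with $t_l\in\{0,1\}$. Suppose that the divergence is at most 1 whenever two of them differ in one coordinate. Then every estimator has risk at least $c\sum\int f_l^2$ at one of them, where $c>0$ is absolute.

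(i) The strictly positive functions form an open subset of the Banach space $C^s$, and hence a Baire space. By (2.8) and Pinsker's inequality, $E_\alpha\min\{\int(\tilde\alpha_n-\alpha)^2,b\}$ is continuous in $\alpha$ for each $b$. The risk is thus lower semicontinuous, and the sets

$$\mathcal A_K=\Big\{\alpha:\ n^\theta E_\alpha\int(\tilde\alpha_n-\alpha)^2\le K\text{ for all }n\ge K\Big\},\qquad K=1,2,\dots,$$

are relatively closed. If the assertion fails, they cover the space. Then some $\mathcal A_K$ contains a ball, centred at $\alpha_0$, say.

Divide $[0,1]$ into cells $Q$ of length $2^{-k}$. Put

$$u_Q=2^{-k}+|Q|^{-1}\int_Q\bar u,\qquad h_Q=(nu_Q)^{-1/(2s+1)}.$$

Pack $Q$ with disjoint intervals $I$ of length $h_Q$. At most $|Q|/(4h_Q)$ of them have $\int_I\bar u>4h_Qu_Q$. Discard these. For large $n$, at least $|Q|/(2h_Q)$ remain.

Fix a smooth non-zero function $0\le g\le1$ supported in $(0,1)$, and let $g_I$ be its rescaling to $I$. Put $f_I=\eta|I|^sg_I$ on each remaining interval. Every sum of such functions has $C^s$ norm at most $C\eta$, and the divergence between neighbouring hypotheses is at most $4\eta^2/\min\alpha_0$.

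Choose $\eta$, independently of $k$ and $n$, so that all hypotheses lie in the ball and these divergences are at most 1. Assouad's lemma gives, for large $n$,

$$K\ge c'n^\theta\sum_Q|Q|h_Q^{2s}=c'\sum_Q|Q|u_Q^{-\theta},$$

with $c'>0$ independent of $k$. By Lebesgue's differentiation theorem and Fatou's lemma, the last sum tends to infinity as $k\to\infty$. This is a contradiction.

(ii) Let $g$ be the B-spline of degree $m$ with knots $0,\dots,m+1$. Compare the intensities $1$ and $1+h^mg\{(t-x)/h\}$. Since $m<r$, the second has zero oscillation on intervals that avoid its $m+2$ knots. On every interval it satisfies $\operatorname{osc}(I)\le C|I|^m$, uniformly in $h$. So both satisfy (C3) with a fixed $L$.

Their squared distance is a constant times $h^{2m+1}$. By (2.8), their divergence is at most $Cnh^{2m+1+\gamma}$. Take $h$ to be a small multiple of $n^{-1/(2m+1+\gamma)}$ and apply Assouad's lemma with a single function. □
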